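# When Discrimination Suffices: A Dichotomy for Bijective Reasoning Shortcuts under Order and Linear Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A reasoning shortcut is an unintended concept mapping that satisfies all constraints of a neurosymbolic task. For bijective mappings, Takemura, Inoue and Nishino showed that *discrimination* (no two valid mappings differ by a transposition) is necessary but not sufficient to exclude shortcuts, and they asked for a characterization of uniqueness. We settle the question for bijections onto $\{1,\dots,n\}$ and every finite language made of order predicates of any arity and linear constraints with fixed coefficients and input-supplied right-hand sides.

There are five tractable families of languages. In three, discrimination is equivalent to shortcut-freeness. In the fourth, a global symmetry gives a shortcut whenever $n\ge2$. In the fifth, all constraints are unary and a matching criterion applies. For every other language in this class, deciding shortcut-freeness is coNP-complete, and some problems have exactly two valid mappings that are arbitrarily far apart. In particular, we obtain a P versus coNP-complete dichotomy for deciding whether a given solution of an ordering constraint satisfaction problem is unique.

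## 1 Introduction

A neurosymbolic learner is usually supervised through constraints on its concepts. It can therefore satisfy every constraint while attaching the wrong labels to those concepts (Marconato et al. 2023). Takemura, Inoue and Nishino (2026) model this as a constraint satisfaction problem (CSP). Given constraints and an intended bijection $\phi^*$ from neural outputs to labels, is $\phi^*$ the only valid bijection?

They show that this question is coNP-complete for unrestricted constraints. They also identify discrimination as a necessary condition and show by example that it is not sufficient. Their main open problem is to characterize when uniqueness holds.

Because of the hardness result, an efficiently checkable answer must depend on the kind of constraints in use. We therefore fix a *constraint language* and ask whether it has such a criterion. We treat two kinds of knowledge that make sense for any number of ordered labels: statements about relative order, and linear arithmetic. Theorem 1 classifies all finite languages built from them.

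- *Where discrimination suffices.* It characterizes uniqueness for precedences with bounds and pins, for disjunctive prerequisites with lower bounds, and for the mirror image of the latter.
- *Where symmetry is unavoidable.* If an order language cannot determine any mapping on two or more outputs, one of four explicit symmetries is responsible.
- *Hardness elsewhere.* Apart from purely unary languages, every remaining case is coNP-complete. This includes the pair sums $\phi(x)+\phi(y)=c$ of digit addition on their own.
- *No intermediate local test.* In the hard cases, replacing transpositions by permutations of any bounded number of labels still gives an incomplete test. This needs no complexity assumption.

**Example 1.** Take outputs $a,b,c$, require $\phi(a)<\phi(b)$, and list outputs by increasing label. If we add "$c$ is not the smallest of the three", the valid mappings are $abc$ and $acb$. A transposition exposes the ambiguity, and it does so for every problem built from these two predicates.

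If we instead add "$c$ is not between $a$ and $b$", the valid mappings are $abc$ and $cab$, which differ by a 3-cycle. We call such an isolated pair a *jump*. We prove that, given precedences, a single jump makes verification coNP-complete, and we determine the order languages that have none.

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the classification and proves its structural part. Section 5 proves hardness and derives algorithmic consequences. Section 6 concludes.

## 2 Related Works

### 2.1 Reasoning Shortcuts

Marconato et al. (2023) analyze shortcuts as unintended optima of the learning objective. Our model, the notion of discrimination and repair by pinning come from Takemura et al. (2026). Xu (2026) refines their symmetry analysis and studies when symmetries account for all alternative solutions. We instead classify the uniqueness question by constraint language.

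### 2.2 Unique Solutions

Juban (1999) classified unique satisfiability for Boolean languages. Lagerkvist and Nordh (2019) gave an algebraic proof and results for larger finite domains. Yato and Seta (2003) studied the general problem of finding a second solution. The classifications for fixed domains do not cover our setting, where the domain grows and every value is used exactly once. Our arithmetic reductions start from a theorem of Colbourn, Colbourn and Stinson (1984) on Latin squares.

### 2.3 Ordering Constraints

Satisfiability of order predicates is classified by the temporal CSP dichotomy of Bodirsky and Kára (2010). Recent work treats approximation (Makarychev 2026) and exact counting (arXiv:2612.45250). Uniqueness has a different boundary from satisfiability. For instance, betweenness is NP-hard to satisfy, yet the reverse of a solution is always a solution. Moreover, the usual gadgets leave auxiliary variables free to move, which destroys uniqueness. We know of no earlier uniqueness classification for ordering constraints, and our proof does not use the temporal dichotomy.

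The tractable families are familiar. Our forward predicates are the AND/OR precedence constraints of Möhring, Skutella and Stork (2004), and they have the shuffle closure studied by Bodirsky and Kára. Uniqueness of linear extensions with prescribed values was studied by Chan, Pak and Panova (2023). The exchange arguments in Section 4.2 are of a standard kind. Our main contribution is to show that the list is complete.

## 3 Preliminaries

**Definition 1 (Problem).** A *problem* consists of a set $N$ of $n$ outputs, a constraint set $C$, and an intended mapping $\phi^*\in\Phi_C$. Here $\Phi_C$ is the set of bijections $N\to\{1,\dots,n\}$ satisfying $C$, which we call *valid*. The problem is *shortcut-free* if $\Phi_C=\{\phi^*\}$.

We write a bijection as the *word* listing the outputs by increasing label. The *precedence* $x<y$ means $\phi(x)<\phi(y)$. A pair of outputs is *inverted* between two words if they order it differently.

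**Definition 2 (Discrimination).** A problem is *discriminative at* $\phi\in\Phi_C$ if no exchange of two labels in $\phi$ gives a valid mapping. It is *discriminative* if this holds at every valid mapping.

**Definition 3 (Language).** A *language* $\Gamma$ is a finite set of order predicates and linear types.

- An *order predicate* is a nonempty set of permitted relative orders of $k\ge2$ arguments. It is *trivial* if it permits all of them.
- A *linear type* fixes nonzero integers $a_1,\dots,a_k$, with $k\ge1$, and a comparison $\bowtie\in\{\le,=,\ne\}$. It provides the constraints $\sum_i a_i\phi(x_i)\bowtie c$ for all integers $c$.

The arguments of a constraint are distinct outputs. $\mathrm{SF}(\Gamma)$ is the task of deciding whether a problem over $\Gamma$ is shortcut-free.

The comparisons $\ge,<,>$ are covered by changing signs and constants. The unary linear types are *upper bounds*, *lower bounds*, *pins* $\phi(x)=c$, and *exclusions* $\phi(x)\ne c$.

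**Definition 4 (Forward and Backward Predicates).** A *not-first clause* says that $x$ is not the first element of a set $X\ni x$. A *not-last clause* is its mirror image. An order predicate is *forward* if it is a conjunction of not-first clauses, and *backward* if it is a conjunction of not-last clauses. It is a *precedence predicate* if it is a conjunction of precedences. Empty conjunctions are allowed.

**Definition 5 (Global Moves).** The four *global moves* on a word are reversing it, moving its first letter to the end, swapping its first two letters, and swapping its last two letters.

The *reflection* $\phi\mapsto n+1-\phi$ exchanges forward with backward predicates and negates coefficient vectors. We use it to omit mirror-image arguments.

## 4 Theoretical Framework

### 4.1 The Classification

Consider the following five families of languages.

| Family | Order predicates | Permitted linear types |
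|---|---|---|
| D1 | precedence predicates | lower bounds, upper bounds, pins |
| D2 | forward | lower bounds |
| D3 | backward | upper bounds |
| S | all invariant under the same global move | none |
| U | trivial | all unary types |

**Theorem 1 (Dichotomy).** Let $\Gamma$ be a language as in Definition 3.

1. If $\Gamma$ is in D1, D2 or D3, a problem over $\Gamma$ is shortcut-free if and only if it is discriminative at $\phi^*$.
2. If $\Gamma$ is in S, no problem with $n\ge2$ is shortcut-free.
3. If $\Gamma$ is in U, draw an arc $x\to y$ whenever $x\ne y$ and the constraints on $x$ permit the label $\phi^*(y)$. The problem is shortcut-free if and only if this digraph is acyclic.
4. If $\Gamma$ is in none of these families, $\mathrm{SF}(\Gamma)$ is coNP-complete. Moreover, for every $q$, some problem over $\Gamma$ has exactly two valid mappings, and they differ on at least $q$ outputs.

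In cases 1–3, $\mathrm{SF}(\Gamma)$ is in P.

Part 3 is the classical alternating-cycle criterion for a unique perfect matching: a second bijection decomposes into cycles of the digraph, and any cycle gives a second bijection. We prove parts 1 and 2 next, and part 4 in Section 5.

**Corollary 1.** Suppose $\Gamma$ has no linear type with comparison $\ne$ and is not in S. Then discrimination characterizes shortcut-freeness over $\Gamma$ exactly when $\Gamma$ is in D1, D2 or D3. Whenever it does not, $\mathrm{SF}(\Gamma)$ is coNP-complete.

*Proof.* Without exclusions, U is contained in D1. Part 4 with $q=3$ gives a discriminative problem with a shortcut. ∎

### 4.2 When Discrimination Is Sufficient

*Proof of Theorem 1(1).* Necessity is immediate. For sufficiency, let $t=\phi^*$ and let $s\ne t$ be valid. We find a valid transposition of $t$.

*Family D1.* Let $y$ be the first output in $t$ with $s(y)<t(y)$. Some earlier output changes its label, since otherwise no label below $t(y)$ would be available to $y$. Let $x$ be the last such output before $y$. By the choice of $y$, we have $s(x)>t(x)$. The outputs between $x$ and $y$ keep their labels, so
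$$s(y)\le t(x)<t(y)\le s(x).$$
Exchange $x$ and $y$ in $t$. Each new label lies between that output's labels under $t$ and $s$, so bounds and pins hold. Every pair whose order changes is now ordered as in $s$, so precedences hold.

*Family D2.* Let $i$ be the first position where the words differ, and let $x$ be the output that $s$ puts there. Write $t=P\,y\,x\,Q$. Then $t(y)\ge i$, so $x$ precedes $y$ and all of $Q$ in $s$.

Swap $y$ and $x$ in $t$. Only the label of $x$ decreases, and it remains at least $s(x)$, so lower bounds hold. A not-first clause could fail only if it forbids $x$ to be first in a set contained in $\{x,y\}\cup Q$. But then it would fail in $s$ too.

Family D3 follows by reflection. ∎

### 4.3 Value Symmetries

A global move on a word induces, on each subset of its letters, either the same move or no change. Applying the move to $\phi^*$ proves Theorem 1(2). The modular counterexample of Takemura et al. is of this kind: its three solutions form the cyclic-order predicate.

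**Lemma 1.** Let $\Gamma\notin\mathrm S$ consist of order predicates of arity at most $k$. Let $C_m$ contain all constraints over $\Gamma$ satisfied by the word $1\,2\cdots m$. If $m\ge3k^2$, this word is the only one satisfying $C_m$.

*Proof.* Suppose another word $w$ satisfies $C_m$. Consider a predicate $R$ of arity $j$ and any $j$ letters. The set $C_m$ contains every placement of $R$ on these letters that their increasing order satisfies. Hence $R$ is invariant under the rearrangement that $w$ induces on them.

By the Erdős–Szekeres theorem, $w$ has a decreasing subsequence of length $k$ or an increasing one of length $3k$. In the first case, all predicates are invariant under reversal.

In the second case, extend the subsequence to a maximal increasing subsequence $I$, and choose a letter $e\notin I$. Then $I=I_1I_2I_3$, where $I_1$ precedes $e$ in both words, $I_3$ follows $e$ in both, and $e$ crosses the nonempty block $I_2$. One of the three blocks has at least $k$ letters.

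- If it is $I_1$, take $e$, one letter of $I_2$ and $j-2$ letters of $I_1$. This gives invariance under swapping the last two letters.
- If it is $I_3$, we similarly get invariance under swapping the first two.
- If it is $I_2$, take $e$ and $j-1$ letters of $I_2$. This gives invariance under a one-step rotation, and hence under its inverse.

Every case puts $\Gamma$ in S, a contradiction. ∎

### 4.4 Languages without Jumps

Let $\Delta$ be a set of order predicates containing $<$. A set of words is *definable* if it equals $\Phi_C$ for some $C$ over $\Delta$, with no hidden outputs. Definable sets are closed under intersection and renaming of outputs. A predicate $R$ is *definable in context* if $\{PwQ:w\in R\}$ is definable for some fixed words $P,Q$ on additional outputs.

**Definition 6 (Jump).** A *jump* is a definable set of exactly two words that do not differ by one swap of adjacent letters.

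**Lemma 2.** Suppose $\Delta$ has no jump.

1. If some predicate of $\Delta$ is not forward, the ternary not-last clause is definable in context. The mirror statement also holds.
2. The predicates of $\Delta$ are all forward or all backward.

*Proof.* Measure the distance between words by their number of inverted pairs.

*A step toward any other word.* Let $t\ne s$ belong to a definable set $\Phi$. Among the words of $\Phi\setminus\{t\}$ that satisfy all precedences common to $t$ and $s$, choose $s'$ closest to $t$. Adding the precedences common to $t$ and $s'$ cuts $\Phi$ down to $\{t,s'\}$. This is not a jump. So some adjacent swap takes $t$ closer to $s$ while staying in $\Phi$.

*An exchange property.* For $R\in\Delta$, consider the following statement.

> (E) If $t=P\,y\,x\,Q\in R$, and some $s\in R$ puts $x$ before $y$ and all of $Q$, then $P\,x\,y\,Q\in R$.

If (E) holds, then $R$ is forward. Indeed, let $x_1\cdots x_k$ satisfy every not-first clause that holds throughout $R$. For each $i$, some word of $R$ then puts $x_i$ first among $x_i,\dots,x_k$. Starting from any word of $R$, use (E) to move $x_1$ to the front, then $x_2$ to the second position, and so on. This shows that $x_1\cdots x_k\in R$.

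*Part 1.* Let $R$ be a predicate that is not forward. Choose a counterexample to (E) with $t$ and $s$ as close as possible. Take a step from $t$ toward $s$, reaching $t_1\in R$. It cannot swap $y$ and $x$, since we have a counterexample. It cannot swap $x$ with its successor, since $s$ agrees with $t$ on that pair. Two cases remain.

Suppose the swapped pair lies inside $P$ or inside $Q$. By minimality, swapping $y,x$ in $t_1$ gives a word $t_2\in R$. Use precedences to allow only the four words obtained from $t$ by these two disjoint swaps. Exactly $t,t_1,t_2$ remain in $R$. Intersect this set with its image under the renaming that exchanges the members of both pairs. The result is the jump $\{t,t_2\}$, a contradiction.

Thus $t=P'\,w\,y\,x\,Q$ and $t_1=P'\,y\,w\,x\,Q$, and $s$ has $x<y<w$. Applying minimality twice gives
$$P'\,y\,x\,w\,Q\in R,\qquad P'\,x\,y\,w\,Q\in R.$$
Fix the context $P',Q$ by precedences. Within it, $R$ contains all four orders in which $y$ is not last, and it omits $wxy$. Intersecting with the renaming $w\leftrightarrow x$ also removes $xwy$. What remains is the not-last clause.

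*Part 2.* Otherwise both ternary clauses are definable in context. Concatenate the contexts, fix them by precedences, and require $y$ to be neither first nor last among $w,x,y$. The two resulting words form a jump. ∎

**Lemma 3.** A predicate $R$ that is both forward and backward is a precedence predicate.

*Proof.* Take $s,s'\in R$ and a suffix $Z$ of $s$. Delete the letters of $Z$ from $s'$ and append $Z$. The last element of any set is now its last element in $s$ or in $s'$. Since $R$ is backward, the new word is in $R$.

Suppose "$x$ is not first in $X$" holds throughout $R$, but no precedence $y<x$ with $y\in X\setminus\{x\}$ does. For each such $y$, choose $s_y\in R$ with $x<y$. Starting from any word of $R$, apply the operation above with the suffix after $x$ of each $s_y$ in turn. Letters after $x$ stay after $x$, so we end with $x$ first in $X$, a contradiction. Thus each clause defining $R$ can be replaced by a precedence that implies it and holds throughout $R$. ∎

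## 5 Algorithms and Complexity

Every $\mathrm{SF}(\Gamma)$ is in coNP, since a shortcut is a certificate. Call $\Gamma$ *hard* if it satisfies both conclusions of Theorem 1(4).

### 5.1 Simulations

Say that $\Gamma$ *simulates* $\Gamma'$ if problems over $\Gamma'$ can be converted in polynomial time to problems over $\Gamma$, with a one-to-one correspondence between valid mappings. We also require that the correspondence never decreases the number of outputs on which two mappings differ. A language that simulates a hard language is hard.

**Lemma 4.** Suppose all linear types of $\Gamma$ are unary.

1. If $\Gamma\notin\mathrm S$ has a nontrivial order predicate, it simulates $\Gamma\cup\{<\}$.
2. If $\Gamma$ contains $<$ and its order predicates define $R$ in context, it simulates $\Gamma\cup\{R\}$.
3. If $\Gamma$ contains $<$ and pins, it simulates its order predicates together with upper bounds.

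*Proof.* When we add a fixed prefix, we shift the constants of unary constraints accordingly.

(1) Suppose first that $\Gamma$ has no linear type. Add a prefix $P$ of $m=3k^2$ new outputs, with $k$ as in Lemma 1. Impose $C_{m+1}$ on $Px$ for every original output $x$. Impose $C_{m+2}$ on $Pxy$ for every required precedence $x<y$. By Lemma 1, these constraints say exactly that $P$ is a prefix and that the precedences hold.

If $\Gamma$ has a unary type, we can force a prefix $P$ and a suffix $Q$ of any constant length. This is immediate with pins or exclusions. With upper bounds, bound each new output by its intended label and each original output by $|P|+n$. Counting from the smallest label then fixes $P$ and $Q$. Lower bounds are symmetric.

Adjacent swaps connect all orders, so a nontrivial predicate contains some word $P'xyQ'$ and omits $P'yxQ'$. Filling its other arguments from $P$ and $Q$ expresses $x<y$.

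(2) Use precedences to make the context of $R$ a prefix and suffix of the whole problem. Share this context among all uses of $R$.

(3) Add outputs $d_1,\dots,d_n$ pinned to $2,4,\dots,2n$. The original outputs take the odd labels. Replace $\phi(x)\le c$ by $x<d_c$, dropping bounds with $c>n$. ∎

### 5.2 One Jump Implies Hardness

**Theorem 2.** A finite set of order predicates that contains $<$ and has a jump is hard.

*Proof.* Let $\{t,s\}$ be the jump. We call $t$ and $s$ its two *states*.

*Step 1: Enlarging the jump.* We first arrange that no output belongs to every inverted pair. If $x$ does, the jump has the form $\{PxWQ,\ PWxQ\}$ with $|W|\ge2$. Take new blocks $U,V$ of length $|W|$. Impose the jump with each letter of $U$ as $x$ and $V$ as $W$, and also with the roles of $U,V$ exchanged. Neither block can then contain a letter of the other between two of its own letters. The valid words are exactly $PUVQ$ and $PVUQ$, and this jump has the required property.

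Now any output $x$ can be *doubled*. Add an output $x'$, the precedence $x<x'$, and a copy of the constraints with $x'$ replacing $x$. The two copies share an inverted pair, so they are in the same state. We obtain a jump in which $xx'$ replaces $x$ in both words, and the required property persists.

Choose an inverted pair $u,v$ that occurs consecutively in $t$. Doubling repeatedly gives two blocks of length $q$ with every cross pair inverted. All outputs of at least one block must change their labels. This proves the assertion about distant mappings.

For the reduction, double $u$ and $v$ once each. Then $t$ contains $u\,u'\,v\,v'$, while $s$ orders these letters as $v,v',u,u'$.

*Step 2: Expressing clauses.* In this step only, auxiliary outputs need not be uniquely placed. Gadgets with disjoint auxiliary outputs can be combined, because each gadget's auxiliaries can be inserted independently into a word on the other outputs.

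Restricting the jump to $u,u',v$ expresses the predicate $F(u,u',v)=\{uu'v,\ vuu'\}$. With auxiliary $u,u'$, the constraints
$$u<a,\qquad b<u',\qquad F(u,u',c)$$
express $\neg(a<c<b)$. They imply $c<a$ or $b<c$. Conversely, if $c<a$, put $u$ just after $c$ and $u'$ last. If $b<c$, put $u$ first and $u'$ just before $c$.

With auxiliary $w,c$, the constraints
$$\neg(y<x<w),\quad\neg(c<w<x),\quad\neg(w<y'<x'),\quad\neg(y'<w<c)$$
express $(x<y)\vee(x'<y')$. If both disjuncts fail, the first two constraints force $w<c$ and the last two force $c<w$. If $x<y$, put $w$ last. If $x'<y'$, put $w$ first.

Finally, a disjunction $\ell_1\vee\dots\vee\ell_4$ of precedences is expressed by the four clauses $\ell_i\vee(z_i<z_{i+1})$, with auxiliary $z_i$ and indices modulo 4.

Given a 3-CNF formula $\psi$, represent each variable by the order of its own pair of outputs. Add outputs $p,p'$, and add the disjunct $p<p'$ to every clause. Let $C_0$ express the resulting clauses. Starting from any order with $p<p'$, we can compute in polynomial time a valid word $y_1\cdots y_n$ on all outputs of $C_0$, including the auxiliaries. Moreover, $C_0$ has a valid word with $p'<p$ if and only if $\psi$ is satisfiable.

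*Step 3: Locking all outputs at once.* The jump has the consecutive inverted pair $u',v$ and the disjoint inverted pair $u,v'$. After renaming, we can therefore write
$$t=L\,u\,v\,M,\qquad s=A\,v\,B\,u\,E,$$
where some inverted pair lies among the letters of $LM$.

Add this jump to $C_0$ on new outputs. Add further copies for $i=0,\dots,n$, all sharing the letters of $LM$, with new outputs $u_i,v_i$ in place of $u,v$. Impose
$$v_{i-1}<y_i<u_i\quad(1\le i\le n),$$
$$u<u_0,\qquad v_n<v,\qquad u<p,\qquad p'<v.$$
The word
$$\phi^*=L\;u\;u_0v_0\;y_1\;u_1v_1\;y_2\cdots y_n\;u_nv_n\;v\;M$$
satisfies all constraints.

In any valid word, all copies of the jump are in the same state, since they share an inverted pair. In state $t$, the order of every consecutive pair of $\phi^*$ is forced, so the word is $\phi^*$. In state $s$, we have $p'<v<u<p$, so $\psi$ is satisfiable.

Conversely, suppose $\psi$ is satisfiable. Take a valid word $W_1W_2$ for $C_0$ with $p'$ in $W_1$ and $p$ in $W_2$. Then
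$$A\;v_0\cdots v_n\;W_1\;v\;B\;u\;W_2\;u_0\cdots u_n\;E$$
satisfies $C_0$ and all added precedences, and it puts every copy in state $s$. Hence the problem is shortcut-free if and only if $\psi$ is unsatisfiable. ∎

### 5.3 Prerequisites with Upper Bounds

**Lemma 5.** The language consisting of $<$, the ternary not-first clause and upper bounds is hard.

*Proof.* Take a Vertex Cover instance with graph $(V,E)$ and budget $k$, and put $m=k+|E|+1$. The outputs are $a_1,\dots,a_m,z,g$, the vertices and the edges. Require that:

- $a_1<\dots<a_m$;
- each edge comes before $g$ and after at least one of its endpoints;
- $z$ comes after $a_m$ or after $g$.

Fix orders on $V$ and $E$, and let $\phi^*=a_1\cdots a_m\,z\,V\,E\,g$. Bound every output other than the $a_i$ above by its intended label.

If a valid word has $a_m<z$, the bounds force it to equal $\phi^*$. Otherwise $g<z$. The at most $m$ outputs before $z$ then include $g$, all edges and a vertex cover. That cover has size at most $k$.

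Conversely, a cover $K$ of size at most $k$ gives the word
$$K\,E\,g\,z\,(V\setminus K)\,a_1\cdots a_m.$$
The outputs up to $z$ have labels at most $m+1$. The $j$th remaining vertex has label at most $m+1+j$. All bounds therefore hold, and this word is a shortcut.

For distant mappings, take chains $a_1<\dots<a_q$ and $b_1<\dots<b_q$. Require $z$ to follow $a_q$ or $b_q$, with $\phi(z)\le q+1$. The only valid words list one chain, then $z$, then the other chain. ∎

### 5.4 Linear Constraints

We use the following theorem of Colbourn, Colbourn and Stinson (1984); see also Yato and Seta (2003). *Given a partial Latin square and one completion, it is NP-complete to decide whether there is another completion.*

Distant pairs of completions also exist. Erase two consecutive rows from the addition table of $\mathbb Z_m$. Exchanging the two missing entries in one column forces the exchange in the next. So there are exactly two completions, and they differ in $2m$ cells. To prove a language hard, it therefore suffices to encode completions one-to-one, with an output recording each cell.

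**Theorem 3.** Every linear type of arity at least two is hard on its own. Exclusions together with $<$ are also hard.

*Proof.* Let $\Lambda$ be the given completion, of order $m$.

*Exclusions and precedences.* Number $m$ row blocks and then $m$ column blocks by $\beta=1,\dots,2m$. Block $\beta$ owns the labels $2m(h-1)+\beta$, with *indices* $h=1,\dots,m$. Use exclusions to confine an output $x_{ij}$ to row block $i$ and an output $y_{ij}$ to column block $j$. Also fix the index of $x_{ij}$ for each prescribed cell.

The precedence $x_{ij}<y_{ij}$ says that the index of $x_{ij}$ is at most that of $y_{ij}$. The sums of these indices over all cells are equal, so equality holds in every cell. The valid mappings thus encode exactly the completions.

*Reducing to two variables.* Now take a linear type of arity $k\ge2$. An equation can be expressed by polynomially many disequations, so assume $\bowtie$ is $=$ or $\le$. By reflection and reordering, assume $a=a_1>0$, and that $b=a_2$ is negative if any coefficient is negative.

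Add an intended prefix $P$ of $k+1$ outputs. If $b<0$, also add an intended suffix $Q$ of that length. Impose every constraint that takes its positive-coefficient arguments from $P$ and its negative-coefficient arguments from $Q$, with the intended value as right-hand side.

By symmetry, the left-hand sides sum to $\lambda\sum_P\phi-\mu\sum_Q\phi$ with $\lambda,\mu>0$, omitting the second term if there is no $Q$. The intended mapping minimizes this expression. Hence every constraint is tight, and $P,Q$ occupy their intended sets of labels. Comparing constraints that differ in one argument shows that $\phi-\phi^*$ is constant on each of $P,Q$, and therefore zero.

Renumber the remaining labels from 1. By filling unused arguments from $P$, we can state $a\phi(x)+b\phi(y)\bowtie c$. We also obtain pins if $\bowtie$ is $=$. If it is $\le$, we obtain upper bounds, and lower bounds as well when $b<0$.

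*The construction.* Take $3m$ blocks $R_i,K_j,K'_j$. Choose distinct positive integers $g_\beta$, one per block, such that
$$ag_\alpha+bg_\beta\ne ag_\gamma+bg_\delta\quad\text{whenever }\gamma\ne\delta\text{ and }\{\alpha,\beta\}\ne\{\gamma,\delta\}.\tag{1}$$
Each condition asks that a nonzero linear form not vanish. It excludes at most one value of the last variable on which that form depends. A greedy choice therefore gives $g_\beta=O(m^4)$.

Put $W=2m(|a|+|b|)^2$ and $o_\beta=Wg_\beta$. For $h=1,\dots,m$, the *slot* of index $h$ is the label $o_\beta+bh$ in a block $R_i$, and $o_\beta-ah$ in a block $K_j$ or $K'_j$. Slots of different blocks lie in disjoint intervals.

For each cell, create outputs $x_{ij},y_{ij},y'_{ij}$, intended for the slots of index $\Lambda_{ij}$ in $R_i,K_j,K'_j$. Fill all other labels up to $W(1+\max_\beta g_\beta)$ with dummy outputs. Impose the *links*
$$a\phi(x_{ij})+b\phi(y_{ij})\bowtie ao_{R_i}+bo_{K_j},$$
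$$a\phi(x_{ij})+b\phi(y'_{ij})\bowtie ao_{R_i}+bo_{K'_j}.$$
For outputs in slots of their own blocks, a link holds with equality exactly when the two indices agree.

Finally, *hold* every dummy, and hold $x_{ij},y_{ij}$ for each prescribed cell. Holding means pinning to the intended label when pins are available, and bounding above by that label otherwise.

We claim that held outputs keep their labels, all other outputs occupy slots of their own blocks, and all links are tight.

*Equations.* The dummies are pinned, so all other outputs occupy slots. Replacing the two slots in a link by their offsets $o_\beta$ changes its left-hand side by less than $W$. By (1), the outputs $x_{ij},y_{ij}$ occupy the blocks $R_i,K_j$ in some order. Likewise $x_{ij},y'_{ij}$ occupy $R_i,K'_j$. So $x_{ij}$ is in $R_i$, and the claim follows.

*Inequalities.* In this case, also partition the labels into intervals, each containing the slots of one block. Bound every output above by the end of its intended interval. Counting from the left confines every output to that interval.

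If $b<0$, held outputs are pinned, so the outputs of each block permute its slots. The left-hand sides of the links then have the same sum as the right-hand sides, and every link is tight.

If $b>0$, no dummy's label can increase. The labels of each block's outputs therefore sum to at least their intended total. Since $a,b>0$, summing the links forces equality throughout. Thus the dummies keep their labels and all links are tight. For a prescribed cell, the tight link and the two upper bounds fix $x_{ij}$ and $y_{ij}$.

The claim shows that a valid mapping assigns a single index to each cell and respects the prescribed cells. Bijectivity makes the indices distinct in every row and column. Conversely, every completion gives a valid mapping. ∎

### 5.5 Completing the Classification

*Proof of Theorem 1(4).* Let $\Gamma$ be in none of the five families. By Theorem 3, we may assume that all its linear types are unary. Since $\Gamma\notin\mathrm U$, it has a nontrivial order predicate. By Lemma 4(1), we may add $<$. The enlarged language is still outside the five families, because each is closed under taking sublanguages.

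If $\Gamma$ has exclusions, Theorem 3 applies. If its order predicates have a jump, Theorem 2 applies. Otherwise, by Lemma 2(2) and reflection, we may assume that all its order predicates are forward.

Since $\Gamma\notin\mathrm{D1}$, one of them is not a precedence predicate. By Lemma 3, it is not backward. By Lemma 2(1), the ternary not-first clause is definable in context. Since $\Gamma\notin\mathrm{D2}$, the language has upper bounds or pins. By Lemma 4(2) and (3), it simulates the language of Lemma 5, and so it is hard. ∎

### 5.6 Verification and Repair

The same boundary holds when no intended mapping is supplied.

**Corollary 2.** Deciding whether a constraint set over $\Gamma$ has exactly one valid bijection is in P for the five families. It is coNP-hard for every other language of Definition 3.

*Proof.* Hardness follows from Theorem 1, and family S is immediate. In the other families, find one solution if there is any, and apply Theorem 1. For U, this is bipartite matching. For D1, it is unit-time scheduling on one machine with release times, deadlines and precedences, which is polynomial (Garey et al. 1981).

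For D2, repeatedly append any output whose lower bounds and not-first clauses allow it to come next. If a valid word exists, its first unplaced output is always eligible, so the procedure cannot get stuck. Family D3 follows by reflection. ∎

The classification also bears on repair. Takemura et al. remove shortcuts by adding pins. Adding pins to a language in D2 but outside D1 makes verification coNP-complete. Repair by lower bounds avoids this.

**Corollary 3.** For a problem over a language in D2, the minimum number of added lower bounds that make $\phi^*$ the unique solution equals the number of valid adjacent swaps of $\phi^*$.

*Proof.* Each such swap lowers the label of a single output $x$, and different swaps lower different outputs. Each swap therefore needs its own bound. Adding $\phi(x)\ge\phi^*(x)$ for these outputs removes all valid adjacent swaps. The D2 argument in Section 4.2 then gives uniqueness. ∎

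## 6 Conclusion

For bijective mappings under order predicates and linear constraints with input-supplied right-hand sides, shortcut-freeness either has one of three elementary descriptions or is coNP-complete. Outside the symmetric and purely unary families, discrimination is already a complete test whenever any polynomial-time test exists, unless P = NP.

The classification does not cover arithmetic relations with a fixed right-hand side, such as successor alone. It also leaves out modular constraints, Boolean combinations of linear constraints, and non-bijective mappings. It remains open whether jumps govern the complexity in those settings too.
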